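\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CG}{C_{\mathrm G}}
\newcommand{\Cinv}{C_{\mathrm{inv}}}
\newcommand{\Copt}{C_{\mathrm{opt}}}
\begin{document}
\begin{frontmatter}

\title{Optimization of sequences in finite-alphabet CDMA without orthogonal invariance: heavy-load asymptotics and strict gains for skewed inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kitagawa and Tanaka found by the replica method that Welch bound equality (WBE) sequences maximize the mutual information of an overloaded CDMA channel among orthogonally-invariant random sequences. We study the maximum over \emph{all} sequences, in the large-system limit, for equal-power users with i.i.d.\ inputs on a finite alphabet. Let $\beta$ be the load, $s$ the signal-to-noise ratio, and $q=s/(1+\beta s)$. We determine the maximum up to $o(q^4)$ as $\beta\to\infty$, uniformly in $s$, and construct WBE sequences that attain it to this accuracy. If the input has a nonzero third cumulant, they reduce the gap to the Gaussian-input capacity at fixed $s$ from order $\beta^{-3}$ to $O(\beta^{-4})$. For such inputs we also exceed the orthogonally-invariant optimum at every load $\beta>1$ and every $s$ outside a discrete set, which is empty for biased binary inputs. If the third cumulant vanishes, no sequences improve on that optimum by more than $O(q^5)$. The proofs do not use the replica method.
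\end{abstract}

\end{frontmatter}

\section{Introduction}

A wireless system often has to serve more users than it has signal dimensions. In code-division multiple access (CDMA), the spreading sequences then cannot be orthogonal, and the achievable rate depends on how their correlations are arranged. For Gaussian inputs only the spectrum of the correlation matrix matters, and Rupf and Massey~\cite{RM} proved that Welch bound equality (WBE) sequences are optimal. Practical inputs take finitely many values, and for them the eigenvectors matter as well.

Large systems with non-Gaussian inputs have mostly been studied under random spreading. The replica formulas for i.i.d.\ sequences~\cite{Tanaka,GV} were extended to orthogonally-invariant ones in~\cite{TUK}. Proofs were given for Gaussian sequences in~\cite{RP,BMDK}, for certain matrix products in~\cite{BMMK}, and for invariant ensembles at high temperature in~\cite{LFSW}. Kitagawa and Tanaka~\cite{KT} applied the replica formula to design, and concluded that the WBE spectrum is best for every input distribution. Their optimization is over the spectrum alone, the eigenvectors being uniformly random.

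Our aim is to optimize over all sequences. Let the inputs be i.i.d.\ on a finite alphabet, with mean zero, variance one, entropy $H$ and cumulants $\kappa_j$. For load $\beta>1$ and signal-to-noise ratio (SNR) $s$, put
\begin{equation}
p=\beta s,\qquad q=\frac{s}{1+\beta s}<\frac1\beta,\qquad \CG=\frac1{2\beta}\log(1+p).
\label{eq:par}
\end{equation}
Here $\CG$ is the capacity per user with Gaussian inputs, in nats. Write $\Cinv$ for the large-system optimum of~\cite{KT} and $\Copt$ for the optimum over all sequences. Theorem~\ref{th:heavy} states that, as $\beta\to\infty$ and uniformly in $s$,
\begin{align}
\Cinv&=\min\Big\{H,\ \CG-\frac{\kappa_3^2}{12}q^3-\frac{\kappa_4^2}{48}q^4\Big\}+O(q^5),\label{eq:inv}\\
\Copt&=\min\Big\{H,\ \CG-\frac{\kappa_4^2}{48}q^4\Big\}+o(q^4).\label{eq:opt}
\end{align}
The loss caused by skewness can thus be designed away, while the loss caused by kurtosis cannot. The value~\eqref{eq:opt} is attained by WBE sequences, so to this accuracy the WBE principle holds without any invariance assumption. For skewed inputs, however, the sequences must be structured.

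The advantage of structure is not confined to heavy load. Theorem~\ref{th:strict} shows that if $\kappa_3\ne0$, then $\Copt>\Cinv$ at every load $\beta>1$ and all SNRs outside a discrete set. For binary inputs with unequal probabilities, such as biased on-off keying, there is no exceptional SNR.

\section{Problem}

The channel is the real synchronous CDMA channel with $K$ users and spreading factor $L<K$,
\[
\bm y=S\bm x+\sigma\bm n,\qquad s=1/\sigma^2 .
\]
The noise $\bm n$ is standard Gaussian, the entries of $\bm x$ are as in the Introduction, and the columns $S_k$ of the $L\times K$ matrix $S$ have unit norm. For a positive semidefinite matrix $T$, let $\I(T)=I(\bm x;T^{1/2}\bm x+\bm n)$. The quantities to be studied are
\[
C(S)=\frac1K\I(sS^TS),\qquad
\Copt=\limsup_{K\to\infty}\max_S C(S),\quad L=\lfloor K/\beta\rfloor .
\]
Our lower bounds hold for the lower limit too. For binary inputs, bounds on the sum capacity and numerical searches for good $S$ can be found in~\cite{AMAP,KMAG}.

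We use the derivative formulas of~\cite{PP,RPD}. If $T$ is positive definite, $V$ is symmetric and $M$ is the posterior covariance matrix of the input, then
\begin{equation}
\frac{d}{dt}\I(T+tV)\Big|_{0}=\frac12\E\Tr MV,\qquad
\frac{d^2}{dt^2}\I(T+tV)\Big|_{0}=-\frac12\E\Tr MVMV .
\label{eq:der}
\end{equation}
They hold for any bounded input vector, and hence also conditionally on side information. In particular $\I$ is concave. Since $0\preceq\E M\preceq I$, it also satisfies
\begin{equation}
|\I(T)-\I(T')|\le\tfrac12\|T-T'\|_1,
\label{eq:lip}
\end{equation}
where $\|\cdot\|_1$ is the trace norm.

Orthogonally-invariant sequences have unit norm only asymptotically. Accordingly, by \emph{WBE sequences} we mean matrices with
\begin{equation}
SS^T=\frac KL I,\qquad \sum_k(|S_k|-1)^2=o(K).
\label{eq:wbe}
\end{equation}
Replacing each column by a nearest unit vector changes $S^TS$ by $o(K)$ in trace norm, and so changes $C(S)$ by $o(1)$. Such matrices therefore give lower bounds on $\Copt$.

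The class considered in~\cite{KT} has $S^TS=O\Lambda O^T$. Here $O$ is Haar distributed, and $\Lambda$ is diagonal, has trace $K$, and is supported on the first $L$ positions. The function $\Lambda\mapsto\E\,\I(sO\Lambda O^T)$ is concave and invariant under permutations of those positions. It is therefore maximized by the WBE spectrum, which confirms the conclusion of~\cite{KT}. We define $\Cinv$ as the limit of this maximum divided by $K$. The limit exists by Proposition~\ref{pr:formula} below.

Constants in $O(\cdot)$ may always depend on the input distribution.

\section{Analysis}

\subsection{Evaluation of mutual information for concatenated sequences}

Our sequences consist of a structured inner map and a random outer map:
\begin{equation}
S=\sqrt{K/L}\;UB .
\label{eq:concat}
\end{equation}
The $N\times K$ matrix $B$ satisfies $BB^T=I$, and $U$ consists of $L$ rows of an $N\times N$ Haar orthogonal matrix. For a fixed vector $b\neq0$, the ratio $|Ub|^2/|b|^2$ concentrates exponentially around $L/N$. Hence~\eqref{eq:wbe} holds almost surely if the columns of $B$ satisfy $\sum_k(|B_k|^2-N/K)^2=o(K)$.

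The following tool evaluates such sequences. Its proof is given in the appendix.

\begin{proposition}\label{pr:formula}
For each $K$, let $B$ be an $N\times K$ matrix with $\Tr BB^T\le N$, and let $T_0$ be positive semidefinite. Suppose that $\|B\|$, $\|T_0\|$ and $K/N$ are bounded, and that
$\iota(\theta)=\lim N^{-1}\I(T_0+\theta B^TB)$ exists for all $\theta\ge0$. Let $P$ be a uniformly random orthogonal projection of $\mathbb R^N$ of rank $aN+o(N)$, where $0<a<1$. Then for each $p\ge0$, almost surely and in mean,
\[
\frac1N\I(T_0+pB^TPB)\to
\min_{0\le v\le1}\sup_{\theta\ge0}
\Big\{\iota(\theta)-\frac12\log(1+v\theta)+\frac a2\log(1+pv)\Big\}.
\]
\end{proposition}

Let $I(\theta)$ and $\mathcal E(\theta)$ be the mutual information and the minimum mean-square error of the scalar channel $\sqrt\theta x+n$. The choice $B=I$, $T_0=0$ gives
\begin{equation}
\begin{gathered}
\Cinv=\min_{0\le v\le1}\Big\{c(v)+\frac1{2\beta}\log(1+pv)\Big\},\\
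c(v)=\sup_{\theta\ge0}\Big\{I(\theta)-\frac12\log(1+v\theta)\Big\}.
\end{gathered}
\label{eq:cinv}
\end{equation}
By~\eqref{eq:der}, the derivative of $1/\mathcal E(\theta)-\theta$ is $\operatorname{Var}(M)/\mathcal E^2$. This is positive for $\theta>0$, because the posterior variance $M$ is positive and tends to zero for large outputs. Moreover $\mathcal E(0)=1$, and $\mathcal E$ decays exponentially. The relation $\mathcal E(\theta)=v/(1+v\theta)$ therefore defines a smooth decreasing bijection $v\mapsto\theta_v$ from $(0,1)$ to $(0,\infty)$, and $\theta_v$ attains the supremum in $c(v)$. This is the single-crossing property of~\cite{GWSV}.

It follows that $c$ is continuous on $[0,1]$, with $c'(v)=-\theta_v/(2+2v\theta_v)$. This derivative tends to $-\infty$ as $v\to0$ and to $0$ as $v\to1$. Every minimizer in~\eqref{eq:cinv} is thus interior, and with $\theta=\theta_v$ it satisfies
\begin{equation}
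\theta\big(1-\theta\mathcal E(\theta)\big)=\frac{\theta}{1+v\theta}=\frac{s}{1+\beta sv}.
\label{eq:saddle}
\end{equation}
These are the saddle-point equations of~\cite{KT} for the WBE spectrum, in different variables.

Now let $A$ be an $\ell\times m$ matrix with unit columns $a_i$ and $AA^T=\beta_0I$, where $\beta_0=m/\ell<\beta$. We call it an \emph{inner frame}, and put
\[
\tau_j(A)=\frac1m\sum_{i,k}(a_i\cdot a_k)^j,\qquad
d(A)=\min_{\bm x\ne\bm x'}|A(\bm x-\bm x')|,
\]
the minimum being over input vectors of length $m$. Take $B$ block diagonal with blocks $A/\sqrt{\beta_0}$, and give zero columns to the fewer than $m$ remaining users. By Proposition~\ref{pr:formula}, the sequences~\eqref{eq:concat} achieve
\begin{equation}
\begin{gathered}
C_A=\min_{0\le v\le1}\Xi(v),\qquad \Xi(v)=c_A(v)+\frac1{2\beta}\log(1+pv),\\
c_A(v)=\sup_{\theta\ge0}\Big\{\frac1m\I(\theta A^TA)-\frac1{2\beta_0}\log(1+v\beta_0\theta)\Big\}.
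\end{gathered}
\label{eq:CA}
\end{equation}

We expand $C_A$ for small $q$, with constants depending only on $m$ and the input. Put $r=\theta/(1+\beta_0\theta)$. Let $mD_A(r)$ be the relative entropy of $\sqrt rA\bm x+\sqrt{1-\beta_0r}\,\bm n$ with respect to the standard Gaussian law. Then $\I(\theta A^TA)/m=(2\beta_0)^{-1}\log(1+\beta_0\theta)-D_A(r)$. With $u=1-v$, this gives
\begin{equation}
\Xi(v)-\CG=\sup_{0\le r<1/\beta_0}\Big\{-D_A(r)-\frac{\log(1-u\beta_0r)}{2\beta_0}+\frac{\log(1-u\beta q)}{2\beta}\Big\}.
\label{eq:Xi}
\end{equation}

The function $D_A$ has an expansion like that of the entropic central limit theorem~\cite{BCG}. Let $1+g$ be the density ratio in its definition. Since $A\bm x$ is bounded, Mehler's formula gives
\[
g=r^{3/2}h_3+r^2h_4+r^{5/2}h_5+O(r^3)
\]
in $L^4$ of the Gaussian measure, where $h_j$ belongs to the $j$th Hermite space. For $j=3,4$ we have $h_j=(\kappa_j/j!)\sum_i\mathrm{He}_j(a_i\cdot\bm y)$, so that $\|h_j\|_2^2=m\tau_j\kappa_j^2/j!$. For $g>-1$,
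\[
0\le(1+g)\log(1+g)-g-\tfrac12g^2+\tfrac16g^3\le\tfrac13g^4 .
\]
The $h_j$ are orthogonal and $h_3^3$ is odd. Integrating, we obtain
\begin{equation}
D_A(r)=\frac{\kappa_3^2\tau_3}{12}r^3+\frac{\kappa_4^2\tau_4}{48}r^4+O(r^5).
\label{eq:DA}
\end{equation}

Suppose $q$ is small. We bound $\Xi$ from below in three ranges of $v$.

For $v\ge1/2$, take $r=q(1+2u)$ in~\eqref{eq:Xi}. Using $\beta q<1$ and $-t-t^2\le\log(1-t)\le-t$ on $[0,1/2]$, we find
\begin{align*}
\Xi(v)-\CG&\ge-D_A(q+2uq)+\tfrac12qu^2\\
&\ge-D_A(q)-O(uq^3)-O(q^5)+\tfrac12qu^2\ \ge\ -D_A(q)-O(q^5).
\end{align*}

For $q^{12}\le v\le1/2$, we have $c_A(v)\ge\sup_r\{r/4-D_A(r)\}\ge c_0$ for a constant $c_0>0$. If $p\le1$, then $\CG\le q\le c_0$. If $p>1$, then $1/\beta<2q$, so $\Xi(v)\ge\CG+c_0-12q\log(1/q)$. In both cases $\Xi(v)\ge\CG$.

For $v<q^{12}$, assume $d(A)\ge q^3$ and take $\theta=q^{-7}$ in~\eqref{eq:CA}. The inequality $\log(1+t)\le\sqrt t$ bounds the conditional entropy of the input by a sum of Bhattacharyya coefficients, which gives
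\[
mH-\I(\theta A^TA)=O\big(e^{-\theta d(A)^2/8}\big).
\]
Since $v\theta<q^5$, we get $\Xi(v)\ge H-O(q^5)$.

The three bounds prove the next proposition, which is trivial when $q$ is bounded away from zero.

\begin{proposition}\label{pr:lower}
If $A$ is an inner frame with $\beta_0<\beta$ and $d(A)\ge q^3$, then
\[
C_A\ge\min\Big\{H,\ \CG-\frac{\kappa_3^2\tau_3(A)}{12}q^3-\frac{\kappa_4^2\tau_4(A)}{48}q^4\Big\}-O(q^5).
\]
The constant depends only on $m$ and the input distribution.
\end{proposition}

For the $1\times1$ frame $A=(1)$ we have $C_A=\Cinv$ and $\tau_3=\tau_4=1$, and there is a matching upper bound. Choose $v$ with $\theta_v=q/(1-q)$, so that the supremum in~\eqref{eq:Xi} is attained at $r=q$. Concavity of the logarithm gives $\beta^{-1}\log(1-u\beta q)\le\log(1-uq)$, and hence $\Cinv\le\CG-D_A(q)$. Together with $\Cinv\le H$, this proves~\eqref{eq:inv}, uniformly in $\beta>1$ and $s>0$.

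\subsection{Bounding mutual information for arbitrary sequences}

In this subsection $K$ and $L$ are finite, $\beta=K/L$, and $S$ is any matrix with unit columns. We bound the Fisher information of the output from below by testing it against Hermite polynomials. In one dimension this is an established method; see~\cite{BRT} and the references there. Our task is to make the constants independent of the dimension.

Put $T=sS^TS$, $Q=T(I+T)^{-1}$ and
\[
\tilde{\bm y}=(I+sSS^T)^{-1/2}(\sqrt sS\bm x+\bm n).
\]
This vector has identity covariance. It equals $G\bm x$ plus an independent Gaussian vector, where $G^TG=Q$. Let $D$ be its relative entropy with respect to the standard Gaussian law. Then
\begin{equation}
K\big(\CG-C(S)\big)=\Delta+D,\qquad \Delta=K\CG-\tfrac12\log\det(I+T)\ge0 .
\label{eq:split}
\end{equation}
Define
\[
\mathcal G=\{i:Q_{ii}\le2q\},\qquad W_j=(Q_{ik}^j)_{i\in\mathcal G,\,k\le K},\qquad
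\Theta=\|W_2\|_F^2=\sum_{i\in\mathcal G}\sum_kQ_{ik}^4,
\]
where the powers are entrywise.

Let $f$ be the density of $\tilde{\bm y}$, and let $J=\E|\nabla\log f(\tilde{\bm y})+\tilde{\bm y}|^2$. With $G_i$ the columns of $G$ and $u_i=G_i\cdot\tilde{\bm y}$, consider the vector field
\[
\phi=\sum_{i\in\mathcal G}(u_i^3-3Q_{ii}u_i)\,G_i .
\]
The $u_i$ have covariance $Q$, and their joint cumulants of order $j\ge3$ are $\kappa_j\sum_kQ_{i_1k}\cdots Q_{i_jk}$. Integration by parts gives
\[
\E\big[(\nabla\log f+\tilde{\bm y})\cdot\phi\big]
=\sum_{i\in\mathcal G}\E\big[u_i^4-6Q_{ii}u_i^2+3Q_{ii}^2\big]=\kappa_4\Theta .
\]
In the cumulant expansion of $\E|\phi|^2$, the terms $-3Q_{ii}u_i$ cancel the pairings within each cube. With $t_i=\sum_kQ_{ik}^3$, what remains is
\begin{multline*}
\E|\phi|^2=\sum_{i,j\in\mathcal G}Q_{ij}\Big[6Q_{ij}^3+9\kappa_4Q_{ij}(W_2W_2^T)_{ij}+\kappa_3^2t_it_j\\
+9\kappa_3^2(W_2W_1^T)_{ij}(W_2W_1^T)_{ji}+\kappa_6(W_3W_3^T)_{ij}\Big].
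\end{multline*}

The first sum is at most $6\Theta$. Since $0\preceq Q\preceq I$, we have $\sum_kQ_{ik}^2\le2q$ for $i\in\mathcal G$, and $|Q_{ij}|\le2q$ for $i,j\in\mathcal G$. Apart from its coefficient, each of the other four sums is at most $2q\Theta$ in absolute value:
\begin{itemize}
\item in the second, the matrix $(Q_{ij}^2)_{i,j\in\mathcal G}$ has row sums, and hence norm, at most $2q$;
\item the third is at most $\sum_{i\in\mathcal G}t_i^2$, and $t_i^2\le2q\sum_kQ_{ik}^4$;
\item the fourth is at most $2q\|W_2W_1^T\|_F^2$, and $\|W_1\|\le1$;
\item the fifth is at most $\|W_3\|_F^2\le2q\Theta$.
\end{itemize}
With $b=9|\kappa_4|+10\kappa_3^2+|\kappa_6|$, the Cauchy--Schwarz inequality now gives $J\ge\kappa_4^2\Theta/(6+2bq)$.

Replace $\tilde{\bm y}$ by $\sqrt\tau\tilde{\bm y}+\sqrt{1-\tau}\,\bm n'$, where $\bm n'$ is an independent standard Gaussian vector. This replaces $Q$ by $\tau Q$. The same argument with the same set $\mathcal G$ gives $J_\tau\ge\tau^4\kappa_4^2\Theta/(6+2bq)$. By de Bruijn's identity,
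\begin{equation}
D=\int_0^1\frac{J_\tau}{2\tau}\,d\tau\ge k_q\Theta,\qquad k_q=\frac{\kappa_4^2}{48+16bq}.
\label{eq:D}
\end{equation}

It remains to show that $\Theta$ can fall below $Kq^4$ only at the expense of $\Delta$. Let $\lambda_1,\dots,\lambda_L$ be the $L$ largest eigenvalues of $T$, and put $z_j=(1+\lambda_j)/(1+p)$. Then $\sum_jz_j=L$ and $\Delta=-\frac12\sum_j\log z_j$. The eigenvalues of $Q-T/(1+p)$ are $(1-z_j)\lambda_j/(1+\lambda_j)$ and zeros, and $T/(1+p)$ has diagonal entries $q$. Pinsker's inequality therefore gives
\[
\sum_i|Q_{ii}-q|\le\sum_j|z_j-1|\le2\sqrt{L\Delta}.
\]
For $t\ge0$ we have $t^4\mathbf 1\{t\le2q\}\ge q^4-4q^3|t-q|$. Hence $\Theta\ge Kq^4-8q^3\sqrt{K\Delta}$. Inserting this and~\eqref{eq:D} into~\eqref{eq:split}, and minimizing over $\Delta$, we obtain the following bound.

\begin{proposition}\label{pr:upper}
For all $K>L$, all $s>0$ and every $L\times K$ matrix $S$ with unit columns,
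\[
C(S)\le\min\big\{H,\ \CG-k_qq^4+16k_q^2q^6\big\},
\]
where $\beta=K/L$ and $k_q$ is given by~\eqref{eq:D}.
\end{proposition}

\subsection{Optimizing spreading sequences at heavy load}

Propositions~\ref{pr:lower} and~\ref{pr:upper} meet if there are inner frames with $\tau_3=0$ and $\tau_4$ close to $1$. The first condition says that the columns form a spherical $3$-design. Antipodal pairs of columns satisfy it, but they force $\tau_4\ge2$. We instead select rows of a Walsh--Hadamard matrix. The index set is due to Kopparty~\cite{Kopparty}, who used it for a variant of Alon's triangle-free pseudorandom graphs~\cite{Alon}. We verify the properties that we need.

Let $\mathbb F$ be the field with $\omega=4^j\ge16$ elements, and let $\operatorname{tr}:\mathbb F\to\mathbb F_2$ be its trace. Put
\[
\mathcal L=\{(\xi\zeta,\xi\zeta^2,\xi\zeta^3):\operatorname{tr}\xi=1,\ \zeta\ne0\},\qquad
\ell=|\mathcal L|=\frac{\omega(\omega-1)}2,\qquad m=\omega^3 .
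\]
The matrix $A$ with entries $\ell^{-1/2}(-1)^{\operatorname{tr}(\lambda\cdot g)}$, for $\lambda\in\mathcal L$ and $g\in\mathbb F^3$, is an inner frame. Its correlations have the form $a_g\cdot a_{g'}=\rho(g+g')$. With $f_g(\zeta)=g_1\zeta+g_2\zeta^2+g_3\zeta^3$, summation over $\xi$ gives
\begin{equation}
\rho(g)=\frac{\#\{\zeta\ne0:f_g(\zeta)=0\}-\#\{\zeta\ne0:f_g(\zeta)=1\}}{\omega-1}.
\label{eq:rho}
\end{equation}
Thus $|\rho(g)|\le3/(\omega-1)$ for $g\ne0$. Since $\sum_g\rho(g)^2=m/\ell$,
\[
\tau_4(A)\le1+\frac{9m}{\ell(\omega-1)^2}=1+O(1/\omega).
\]

The number $\tau_3(A)=\sum_g\rho(g)^3$ is proportional to the number of triples in $\mathcal L$ with sum zero. The vectors $(\zeta,\zeta^2,\zeta^3)$ for up to three distinct nonzero $\zeta$ are linearly independent. In such a triple, therefore, the coefficients $\xi$ belonging to each value of $\zeta$ would sum to zero. This is impossible, because the sum of all three coefficients has trace $1$. Hence $\tau_3(A)=0$.

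This frame need not be injective on input vectors, so we deform it within the set of inner frames. Formula~\eqref{eq:rho} gives two further facts.

First, every column is orthogonal to some other column, because $\rho(0,0,\gamma)=0$ when $\gamma$ is not a cube. Second, the graph joining non-orthogonal columns is connected. Indeed, $\rho$ is nonzero at $(\gamma,0,0)$, $(0,\gamma,0)$ and $(0,0,\gamma^3)$ for $\gamma\ne0$. These elements generate $\mathbb F^3$, since the additive span of the cubes is a subfield with more than $\sqrt\omega$ elements.

Connectedness makes $A$ a smooth point of the set of inner frames, as in~\cite{DS}. To see this, note that the map $A\mapsto(AA^T,(|a_i|^2)_i)$ takes values in a hyperplane. The adjoint of its differential sends a symmetric $\Sigma$ and a diagonal $\Gamma$ to $2(\Sigma A+A\Gamma)$. If this vanishes, every column is an eigenvector of $\Sigma$, and connectedness forces $(\Sigma,\Gamma)$ to be a multiple of $(I,-I)$. The map is thus a submersion into the hyperplane at $A$. The inner frames near $A$ form a manifold whose tangent space at $A$ is $\{\Sigma A+A\Gamma\}^\perp$.

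Suppose that a vector $\bm d$ satisfies $E\bm d=0$ for every tangent matrix $E$. Then for every $\bm w$ we can write $\bm w\bm d^T=\Sigma A+A\Gamma$. For orthogonal columns $a_i,a_k$ this gives
\[
d_i\,\bm w\cdot a_k=a_k^T\Sigma a_i=d_k\,\bm w\cdot a_i .
\]
As $\bm w$ is arbitrary, $d_ia_k=d_ka_i$, so $d_i=0$. By the first fact, $\bm d=0$.

A finite union of proper subspaces cannot cover the tangent space. Some tangent $E$ therefore annihilates no nonzero difference of input vectors. A smooth curve of inner frames $A(\varepsilon)=A+\varepsilon E+O_\omega(\varepsilon^2)$ then has $d(A(\varepsilon))\ge c_\omega\varepsilon$ for small $\varepsilon$, with $c_\omega>0$.

Take $\varepsilon=q^2$, and recall that $q<1/\beta$. For $\beta$ large in terms of $\omega$, we have $\beta>\beta_0$ and $d(A(\varepsilon))\ge q^3$, while $\tau_3$ and $\tau_4$ have changed by $O_\omega(q^2)$. Proposition~\ref{pr:lower} gives, for all $s$,
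\[
C_{A(\varepsilon)}\ge\min\Big\{H,\ \CG-\frac{\kappa_4^2}{48}q^4\Big\}-O(q^4/\omega)-O_\omega(q^5).
\]
Here $\omega$ can be arbitrarily large, and $k_q=\kappa_4^2/48+O(q)$ in Proposition~\ref{pr:upper}. We have proved our first main result.

\begin{theorem}\label{th:heavy}
Let the inputs be i.i.d.\ on a finite alphabet, with mean zero and variance one.
\begin{enumerate}
\item[(a)] There is a function $\epsilon(\beta)$, tending to $0$ as $\beta\to\infty$, such that for all $s>0$,
\[
\Big|\Copt-\min\Big\{H,\ \CG-\frac{\kappa_4^2}{48}q^4\Big\}\Big|\le\epsilon(\beta)\,q^4 .
\]
The lower bound is achieved by WBE sequences.
\item[(b)] The expansion~\eqref{eq:inv} of $\Cinv$ holds uniformly in $\beta>1$ and $s>0$.
\item[(c)] If $\kappa_3=0$, then $0\le\Copt-\Cinv=O(q^5)$, uniformly in $\beta>1$ and $s>0$.
\end{enumerate}
\end{theorem}

At fixed $s$ we have $q\sim1/\beta$ and $\CG\to0$. Consequently
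\[
\beta^3(\CG-\Cinv)\to\frac{\kappa_3^2}{12},\qquad \beta^4(\CG-\Copt)\to\frac{\kappa_4^2}{48}.
\]
For skewed inputs, the ratio of the two gaps tends to infinity.

\subsection{Improving spreading sequences at every load}

Now fix $\beta>1$ and $s>0$. Group the users in pairs, and form $x^\pm=(x_1\pm x_2)/\sqrt2$ in each pair. Our inner map keeps all the differences and discards a small random subspace of the sums:
\[
B_\eta\bm x=(U_1\bm x^+,\ \bm x^-).
\]
Here $U_1$ consists of a fraction $1-\eta$ of the rows of a Haar orthogonal matrix, and $\eta>0$ is small enough that $1-\eta/2>1/\beta$. Almost surely the columns of $B_\eta$ have asymptotically equal norms, so~\eqref{eq:concat} yields WBE sequences.

Let $I_2(t,\theta)$ be the mutual information of one pair when $x^+$ is observed at SNR $t$ and $x^-$ at SNR $\theta$. We first apply Proposition~\ref{pr:formula} to $U_1$, with $T_0$ describing the observation of $\bm x^-$. It shows that $(2/K)\I(\theta B_\eta^TB_\eta)$ converges to
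\begin{equation}
j_\eta(\theta)=\min_{0\le u\le1}\sup_{t\ge0}\Big\{I_2(t,\theta)-\frac12\log(1+ut)+\frac{1-\eta}2\log(1+u\theta)\Big\}.
\label{eq:j}
\end{equation}
By~\eqref{eq:lip}, this holds almost surely for all $\theta$ at once, and
\begin{equation}
j_\eta(\theta)\ge2I(\theta)-\eta\theta/2 .
\label{eq:jcrude}
\end{equation}
Fix such a realization of $U_1$ and apply Proposition~\ref{pr:formula} to the outer map. The sequences achieve
\begin{equation}
\begin{gathered}
C_\eta=\min_{0\le v\le1}\Big\{c_\eta(v)+\frac1{2\beta}\log(1+pv)\Big\},\\
2c_\eta(v)=\sup_{\theta\ge0}\Big\{j_\eta(\theta)-\Big(1-\frac\eta2\Big)\log(1+v\theta)\Big\}.
\end{gathered}
\label{eq:Ceta}
\end{equation}

We compare $c_\eta$ with $c$. Fix $v\in(0,1)$ and put $\nu=1/\theta_v$. The estimates below are uniform for $v$ in compact subsets of $(0,1)$. Let $h(\nu_+,\nu_-)$ be the differential entropy of $(x^+,x^-)$ plus independent Gaussian noises of variances $\nu_+$ and $\nu_-$. This function is smooth for positive variances, because the logarithm of a finite Gaussian mixture density has polynomially bounded derivatives. Define
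\begin{align*}
F(\nu_+,\nu_-)&=I_2(1/\nu_+,1/\nu_-)-\tfrac12\log(1+v/\nu_+)-\tfrac12\log(1+v/\nu_-)\\
&=h(\nu_+,\nu_-)-\tfrac12\log\big[(\nu_++v)(\nu_-+v)\big]-\log2\pi e .
\end{align*}
Then $F(\nu,\nu)=2c(v)$.

Let $f$ be the density of $x+\sqrt\nu n$, let $\psi=f'/f$, and let
\[
\mu(\theta)=\E\big(x-\E[x\mid\sqrt\theta x+n]\big)^3 .
\]
The posterior variance is $\nu+\nu^2\psi'$, and the posterior third cumulant is $\nu^3\psi''$. Integration by parts therefore gives
\begin{equation}
\E\psi^2=\frac1{\nu+v},\qquad \E\Big[\psi\frac{f''}f\Big]=\frac12\E\psi^3=\frac{\mu(\theta_v)}{\nu^3}.
\label{eq:score}
\end{equation}

For $\nu_\pm=\nu\pm\delta$, the noises on $x_1$ and $x_2$ have variance $\nu$ and covariance $\delta$. The joint output density $f_\delta$ has both marginals equal to $f$, and satisfies $\partial_\delta f_\delta=\partial_1\partial_2f_\delta$. Hence
\[
\frac{f_\delta}{f\otimes f}=1+\delta\,\psi\otimes\psi+\frac{\delta^2}2\,\frac{f''}f\otimes\frac{f''}f+\cdots .
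\]
The difference $h(\nu,\nu)-h(\nu+\delta,\nu-\delta)$ is the relative entropy of $f_\delta$ with respect to $f\otimes f$. It equals
\[
\frac{\delta^2}2(\E\psi^2)^2+\delta^3\Big(\frac18-\frac16\Big)(\E\psi^3)^2+O(\delta^4).
\]
By~\eqref{eq:score}, the quadratic term cancels against the logarithm in $F$. This leaves a gain of third order:
\begin{equation}
F(\nu+\delta,\nu-\delta)=2c(v)+\frac{\mu(\theta_v)^2}{6\nu^6}\delta^3+O(\delta^4).
\label{eq:cubic}
\end{equation}

We also need the estimate
\begin{equation}
\nabla F(\nu+\delta,\nu-\delta)=O(\delta^2).
\label{eq:grad}
\end{equation}
Consider $F(\nu'+\delta,\nu'-\delta)$ as a function of $(\nu',\delta)$. Its $\delta$-derivative at $\nu'=\nu$ is $O(\delta^2)$ by~\eqref{eq:cubic}. Its $\nu'$-derivative vanishes at $(\nu,0)$, since $\theta_v$ is a maximizer in~\eqref{eq:cinv}. The mixed derivative vanishes there too, since the expansion in $\delta$ has no linear term for any $\nu'$. This proves~\eqref{eq:grad}.

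We now choose the parameters in~\eqref{eq:j} so as to keep the gain. Set
\[
\delta=\frac{\eta(\nu+v)}{2-\eta},\qquad \frac1\theta=\nu_-=\nu-\delta,\qquad
\frac1t=\nu_+(u)=\frac{\nu_-+\eta u}{1-\eta}.
\]
Then $\nu_+(v)=\nu+\delta$, and the expression in braces in~\eqref{eq:j} becomes
\[
\Omega(u)=h(\nu_+(u),\nu_-)-\frac\eta2\log(\nu_-+u)+\text{const}.
\]
On $[0,1]$ we have $\Omega''(u)=\eta/(2(\nu_-+u)^2)+O(\eta^2)$. By~\eqref{eq:grad},
\[
\Omega'(v)=\frac{\eta}{1-\eta}\,\partial_{\nu_+}F(\nu+\delta,\nu-\delta)=O(\eta^3).
\]
Thus $j_\eta(\theta)\ge\min_u\Omega(u)\ge\Omega(v)-O(\eta^5)$. Since
\[
\Omega(v)-(1-\eta/2)\log(1+v\theta)=F(\nu+\delta,\nu-\delta),
\]
we conclude from~\eqref{eq:cubic} that
\begin{equation}
c_\eta(v)\ge c(v)+\frac{\mu(\theta_v)^2(\nu+v)^3}{96\,\nu^6}\,\eta^3-O(\eta^4).
\label{eq:gain}
\end{equation}

Assume that $\mu(\theta_v)\ne0$ at every minimizer $v$ of~\eqref{eq:cinv}. We claim that $C_\eta>\Cinv$ for all small $\eta$. Otherwise there is a sequence $\eta\to0$ with $C_\eta\le\Cinv$, along which minimizers $v_\eta$ of~\eqref{eq:Ceta} converge to some $v_*$. By~\eqref{eq:jcrude}, $\liminf c_\eta(v_\eta)\ge c(v_*)$. So $v_*$ minimizes~\eqref{eq:cinv}, and in particular it is interior. Then~\eqref{eq:gain} gives $c_\eta(v_\eta)>c(v_\eta)$ for small $\eta$, whence $C_\eta>\Cinv$. This contradiction proves the claim. The argument does not require a unique minimizer, so it covers first-order phase transitions.

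It remains to locate the zeros of $\mu$. Given $w=\theta x+\sqrt\theta n$, the posterior weights are proportional to $\Pr(x)e^{wx-\theta x^2/2}$. The density of $w$ is the sum of these weights times $e^{-w^2/(2\theta)}/\sqrt{2\pi\theta}$. For complex $\theta$ near a positive real number, the weights have arguments in $(-\pi/4,\pi/4)$, so the posterior moments stay uniformly bounded. Hence $\mu$ is analytic on $(0,\infty)$. Also $\mu(\theta)\to\kappa_3$ as $\theta\to0$.

If $\kappa_3\ne0$, the zeros of $\mu$ can therefore accumulate only at infinity. By~\eqref{eq:saddle}, each zero $\theta$ corresponds to at most one SNR. That SNR is at least $\theta(1-\theta\mathcal E(\theta))$, which tends to infinity with $\theta$.

Finally, a biased binary input is an affine image of a sign $\chi=\pm1$ with probabilities proportional to $e^{w_0\chi}$, where $w_0\ne0$. The posterior mean of $\chi$ is $\tanh w$, where $w$ has density proportional to $\cosh(w)\,e^{-(w-w_0)^2/(2\vartheta)}$ for some $\vartheta>0$. The posterior third cumulant is $-2\tanh w/\cosh^2w$. So $\mu(\theta)$ is a nonzero multiple of
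\[
\int\frac{\tanh w}{\cosh w}\,e^{-(w-w_0)^2/(2\vartheta)}\,dw .
\]
Pairing $w$ with $-w$ shows that this integral has the sign of $w_0$, so $\mu$ has no zeros. This completes the proof of our second main result.

\begin{theorem}\label{th:strict}
Let the inputs be i.i.d.\ on a finite alphabet, with mean zero, variance one and $\kappa_3\ne0$, and let $\beta>1$. For every $s>0$ outside a set that has finitely many points in each bounded interval, there are WBE sequences whose limiting mutual information per user is strictly greater than $\Cinv$. In particular, $\Copt>\Cinv$. If the alphabet has two points, the exceptional set is empty.
\end{theorem}

\section{Conclusion}

We have removed orthogonal invariance from the sequence design problem of~\cite{KT}, for equal-power users with finite-alphabet inputs. At heavy load we determined the optimum through order $q^4$, uniformly in the SNR, and showed that WBE sequences attain it to that order. For inputs with $\kappa_3\neq0$, structured WBE sequences are strictly better than every orthogonally-invariant ensemble, at every load above one and all SNRs outside a discrete set. For $\kappa_3=0$, which includes equiprobable binary inputs, we have bounded the possible gain by $O(q^5)$ but have not decided when it is exactly zero. We have also not treated unequal powers.

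\appendix
\section{Details of the proof of Proposition~\ref{pr:formula}}

We derive a first-order differential equation for the limiting mutual information and solve it by comparison. This follows the Hamilton--Jacobi approach to inference of~\cite{Mourrat,CMX}.

For $\theta_1,\theta_0\ge0$, put $\bm z=B\bm x$ and
\[
T=T_0+B^T\big(\theta_1P+\theta_0(I-P)\big)B,\qquad f_K(\theta_1,\theta_0)=\frac1N\E\,\I(T).
\]
The functions $f_K$ are concave, uniformly bounded and uniformly Lipschitz. It suffices to identify $f(p,0)$ for an arbitrary subsequential limit $f$. On the diagonal we know that $f(\theta,\theta)=\iota(\theta)$.

\paragraph{Concentration}
The information density of the channel with matrix $T$ is
\[
\imath=\tfrac12\bm x^TT\bm x+\bm n^TT^{1/2}\bm x-\log\E_{\bm x'}\exp\Big(\bm x'^T(T\bm x+T^{1/2}\bm n)-\tfrac12\bm x'^TT\bm x'\Big).
\]
It is $O(\sqrt N)$-Lipschitz in $\bm n$. Its average over $\bm n$ is a difference of two convex $O(\sqrt N)$-Lipschitz functions of $\bm x$ on a cube. The Gaussian and convex Poincar\'e inequalities~\cite[Ch.~3]{BLM} bound each variance by a constant times the squared Lipschitz constant. Hence $\operatorname{Var}(\imath\mid P)=O(N)$.

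By~\eqref{eq:lip}, the conditional mean $\I(T)$ is $O(\sqrt N)$-Lipschitz in $P$ for the Frobenius norm. A $1$-Lipschitz function on $SO(N)$ has variance $O(1/N)$~\cite[Ch.~5]{Meckes}. Thus $\operatorname{Var}\I(T)=O(1)$ and $\operatorname{Var}\imath=O(N)$. By the Borel--Cantelli lemma, almost sure convergence in the proposition follows from convergence of the mean.

Let $M$ be the posterior covariance of $\bm z$. Let $\hat e_1$ and $\hat e_0$ be its normalized traces on the range and the kernel of $P$. Both are bounded. At an interior point where $f$ is differentiable, concavity and~\eqref{eq:der} show that their means converge to limits $e_1,e_0$ with
\[
\nabla f=\tfrac12\big(ae_1,\,(1-a)e_0\big).
\]

We claim that $\hat e_1$ concentrates at such a point. Add the observation $tP\bm z+P\bm W_t$ for $0\le t\le h$, where $\bm W$ is a Brownian motion. This raises $\theta_1$ to $\theta_1+t$. Let $\bm m_t$ be the posterior mean of $\bm z$, and put $X_t=|P(\bm z-\bm m_t)|^2/N$. It\^o's formula gives the pointwise identity of~\cite{VW},
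\[
\imath_h-\imath_0=\frac N2\int_0^hX_t\,dt+\int_0^hP(\bm z-\bm m_t)\cdot d\bm W_t .
\]
The left side and the stochastic integral have variance $O(N)$. So the variance of $h^{-1}\int_0^hX_t\,dt$ tends to zero for fixed $h$. For $t\le h$,
\[
(\E|X_t-X_0|)^2\le\frac{O(1)}N\E|P(\bm m_t-\bm m_0)|^2
\le O(1)\big[\partial_1f_K(\theta_1,\theta_0)-\partial_1f_K(\theta_1+h,\theta_0)\big].
\]
The right side vanishes as $K\to\infty$ and then $h\to0$, by concavity and the differentiability of $f$. Hence $X_0$ concentrates in $L^1$. So does its conditional expectation given $P$ and the observations, which is $(a+o(1))\hat e_1$.

\paragraph{The differential equation}
Put $d=\theta_1-\theta_0$. Take unit vectors $\bm u$ in the range of $P$ and $\bm w$ in its kernel, both columns of the Haar matrix that defines $P$. Rotating them in their plane preserves the law of $P$. The first two derivatives of $P$ in the angle are $\bm u\bm w^T+\bm w\bm u^T$ and $2(\bm w\bm w^T-\bm u\bm u^T)$. The second derivative of $\E\,\I(T)$ is zero, so~\eqref{eq:der} gives
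\[
\E[M_{ww}-M_{uu}]=d\,\E[M_{uu}M_{ww}+M_{uw}^2].
\]
Averaging over the choices of $\bm u$ and $\bm w$, we get
\[
\E[\hat e_0-\hat e_1]=d\,\E[\hat e_0\hat e_1]+O(N^{-2}\E\Tr M^2).
\]

By~\eqref{eq:der}, the integral of $\E\Tr M^2$ along a half-line of direction $(1,1)$ is at most $N$. Along a further subsequence, the error term therefore vanishes almost everywhere. Together with the concentration of $\hat e_1$, this gives $e_1=e_0/(1+de_0)$ almost everywhere.

Limits of gradients of a continuous concave function are supergradients. Thus at \emph{every} point with $\theta_1\ge\theta_0\ge0$, the function $f$ has a supergradient of the form
\[
\Gamma(d,e)=\frac12\Big(\frac{ae}{1+de},\ (1-a)e\Big),\qquad e\ge0 .
\]

\paragraph{Comparison}
Let $\bar c(v)=\sup_\theta\{\iota(\theta)-\frac12\log(1+v\theta)\}$, which is bounded and lower semicontinuous. Put
\[
g_v=\bar c(v)+\frac a2\log(1+v\theta_1)+\frac{1-a}2\log(1+v\theta_0),\qquad g=\min_{0\le v\le1}g_v .
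\]
We must show that $f(p,0)=g(p,0)$. Note that $\nabla g_v=\Gamma(d,e_v)$ with $e_v=v/(1+v\theta_0)$.

On the diagonal, $f\le g$ by definition. For the reverse inequality, let $e(\theta)=N^{-1}\E\Tr M$ at $(\theta,\theta)$ for finite $K$. Then $e(0)\le1$ and $e'\le-e^2$. Given $\theta_*$, there is thus a $v\in[0,1]$ for which $e(\theta)-v/(1+v\theta)$ is nonnegative for $\theta\le\theta_*$ and nonpositive for $\theta\ge\theta_*$. So $f_K(\theta,\theta)-\frac12\log(1+v\theta)$ is maximal at $\theta_*$. Taking a limit point of these $v$ shows that $f=g$ on the diagonal.

For $d,e\ge0$, define the direction
\[
\bm t(d,e)=(1,-\varsigma),\qquad \varsigma=\frac{a}{(1-a)(1+de)^2}.
\]
Since $e\mapsto e/(1+de)$ is concave,
\begin{equation}
\bm t(d,e)\cdot\Gamma(d,e')\le\bm t(d,e)\cdot\Gamma(d,e)\qquad\text{for all }e'\ge0 .
\label{eq:tangent}
\end{equation}

For the upper bound, fix $v$. Traced backward from $(p,0)$, the integral curve of $\bm t(d,e_v)$ reaches the diagonal. In the forward direction, the supergradient inequality and~\eqref{eq:tangent} show that the Lipschitz function $f-g_v$ does not increase along this curve. Hence $f(p,0)\le g_v(p,0)$.

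For the lower bound, fix $\varepsilon>0$ and put
\[
\Phi(d)=\min_{\theta_0\ge0}\big\{(f-g)(\theta_0+d,\theta_0)+\varepsilon\theta_0\big\}.
\]
The minimum exists because $f-g$ is bounded and Lipschitz. The function $\Phi$ is Lipschitz, and $\Phi(0)=0$.

For $d>0$, let $\bm\theta$ be a minimizing point. Let $\Gamma(d,e)$ be a supergradient of $f$ there, and write $\bm t=\bm t(d,e)$. For small $h>0$,
\begin{align*}
f(\bm\theta-h\bm t)&\le f(\bm\theta)-h\,\bm t\cdot\Gamma(d,e),\\
g(\bm\theta-h\bm t)&\ge g(\bm\theta)-h\,\bm t\cdot\Gamma(d,e)-O(h^2).
\end{align*}
The second line follows from~\eqref{eq:tangent} and Taylor's formula for each $g_v$, whose remainder is uniform in $v$. Subtracting gives
\[
\Phi\big(d-h(1+\varsigma)\big)\le\Phi(d)+\varepsilon\varsigma h+O(h^2).
\]
So $\Phi'\ge-\varepsilon$ almost everywhere, and $(f-g)(p,0)\ge\Phi(p)\ge-\varepsilon p$. Letting $\varepsilon\to0$ completes the proof.

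\end{document}
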